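# Global Exponential Convergence of the Lagging Anchor Algorithm and Its Exact Step-Size Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahl (2002) proved that the lagging anchor algorithm converges exponentially in a matrix game if there is a fully mixed solution, the players start near it, and the step size is small enough. We remove the first two assumptions and make the third explicit. Let $\alpha$ be the step size, $\eta$ the anchor factor and $L$ the norm of the game. Under Dahl's standing assumption $\alpha\eta<1/2$, the algorithm converges exponentially in every matrix game, from every start, whenever $\alpha L^2\le 2\eta$. For $\alpha\eta\le 1/3$ the exact condition is $\alpha L^2(2-\alpha\eta)<4\eta$. If the anchor term is placed inside the projection, this condition is exact for all $\alpha\eta<1/2$. The results cover extensive-form games in sequence form. For small $\alpha\eta$, the same condition is exact for convergence in smooth concave-convex games on compact convex sets.

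**Keywords:** two-player zero-sum game, lagging anchor, last-iterate convergence, step size

## 1. Introduction

The aim of this article is to determine when the lagging anchor algorithm solves a two-player zero-sum game. In this algorithm each player takes projected gradient steps while being pulled toward an average of his own earlier strategies.

The main convergence theorem of Dahl (2002), his Proposition 4, concerns matrix games with a fully mixed solution. It requires a start closer to that solution than the boundary is, and a step size below an unspecified bound. These assumptions keep the process away from the boundary, where it is linear. They exclude, for instance, every game with a strictly dominated strategy. Dahl observed exponential convergence on random matrices and left the general case unproved.

We prove the general case. We also show that the boundary costs nothing in step size over a wide range of parameters. Every step size that is stable for the linear process gives global exponential convergence, even if the solutions lie on the boundary or are not unique.

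Section 2 reviews earlier work, and Section 3 defines the games and the error measures. Section 4 states the results, Section 5 applies them to scissors-paper-rock, and Section 6 concludes. The proofs are in the Appendix.

## 2. Related work

### 2.1. Lagging anchors

Dahl (2005), Butterworth and Shapiro (2009) and Sanders, Galla and Shapiro (2012) studied the stability of mixed equilibria under anchor dynamics. The last two papers also treat noise. Our step-size limit comes from an eigenvalue calculation of the kind used in that work. Our contribution is to prove that it also governs the nonlinear, projected process. Ding and Ushio (2019) proved convergence of a policy gradient variant in games with two actions per player.

The continuous-time process has also appeared in control theory. You and Mallada (2020) proved asymptotic convergence of saddle flows with virtual variables, including projected flows for linear programs. Gadjov and Pavel (2021) proved convergence of their "Heavy Anchor" flow in unconstrained monotone games. These results give no step size for the discrete algorithm.

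### 2.2. Other gradient methods

Exponential convergence in all matrix games is known for the extragradient method (Tseng, 1995) and for optimistic gradient descent-ascent (Wei et al., 2021). Exact step-size limits under constraints have been harder to obtain for methods with one gradient and one projection per round. Shehu (2026) finds the limit of the reflected gradient method for unconstrained affine problems, and lists the projected case as open. Soe, Tam and Vetrivel (2026) find the exact range of the averaging parameter in the golden ratio algorithm of Malitsky (2020), together with a sufficient step-size bound. Our rule (3) below would become a golden ratio iteration at the excluded endpoint $\alpha\eta=1/2$.

### 2.3. Methods of proof

We combine projection inequalities from neighboring rounds and test the result frequency by frequency. This is the multiplier method of Zames and Falb (1968); see also Megretski and Rantzer (1997). It was applied to optimization by Lessard, Recht and Packard (2016) and to games by Zhang et al. (2021). Deriving a rate from an error bound follows Tseng (1995). The new ingredients are explicit multipliers that lose nothing at the stability limit.

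## 3. Game representation and evaluation

Blue chooses $v\in V$ to maximize $E(v,w)$, and Red chooses $w\in W$ to minimize it. The sets $V$ and $W$ are non-empty, compact and convex subsets of Euclidean spaces. Put $X=V\times W$ and $x=(v,w)$, and let $C_X$ be the Euclidean projection onto $X$.

Let $T$ be the linear space parallel to the affine hull $\operatorname{aff}X$. Let $F(x)$ be the orthogonal projection of $(-\nabla_vE,\nabla_wE)$ onto $T$. The discarded component has no effect on $C_X$. The process runs in a set $\Omega$, which is $\operatorname{aff}X$ unless stated otherwise. We consider two classes of games.

* In a *bilinear game*, $V$ and $W$ are polytopes and $E=v^TMw$. Then $F(x)-F(x')=S(x-x')$ for a skew-symmetric operator $S$ on $T$, and we put $L=\|S\|\le\|M\|$. Matrix games are the case where $V$ and $W$ are simplices.
* In a *smooth game*, $E$ is differentiable, concave in $v$ and convex in $w$ on $\Omega$, and $F$ is $L$-Lipschitz there.

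In both classes $F$ is monotone: $\langle F(x)-F(x'),x-x'\rangle\ge0$. The minimax solutions form the non-empty compact set
$$X^*=\{x^*\in X:\langle F(x^*),x-x^*\rangle\ge0\text{ for all }x\in X\}.$$
This is the zero set of the residual $r(x)=\|x-C_X(x-\alpha F(x))\|$. An *error bound* is an inequality
$$\operatorname{dist}(x,X^*)\le\kappa\,r(x)\quad\text{for all }x\in\Omega,\qquad\text{with }\kappa\ge1.\tag{1}$$

Every bilinear game has one. Robinson (1981) showed that if a piecewise affine map with finitely many pieces has a zero, then the distance to its zero set is at most a constant times the norm of its value, wherever that norm is below some fixed positive level. This gives (1) where $r(x)$ is small. Elsewhere we use $\operatorname{dist}(x,X^*)\le r(x)+\operatorname{diam}X$.

We measure the error of a state $x^k$ with anchor $\bar x^k$ by
$$R_k=\min_{x^*\in X^*}\big(\|x^k-x^*\|^2+\|\bar x^k-x^*\|^2\big)^{1/2}.$$
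Dahl's performance measure $Geq(v)=\min_{w\in W}E(v,w)$ is Lipschitz on bounded sets, so our rates carry over to it.

## 4. The lagging anchor algorithm

Write $\beta=\alpha\eta$. Following Dahl, we assume $0<\beta<1/2$. His algorithm is
$$x^{k+1}=C_X\big(x^k-\alpha F(x^k)\big)+\beta(\bar x^k-x^k),\qquad \bar x^{k+1}=\bar x^k+\beta(x^k-\bar x^k).\tag{2}$$
We call it the *outer rule*, since the anchor term stands outside the projection.

If $x^0=\bar x^0\in X$, the anchors stay in $X$ (Lemma 1), but the states need not. For example, take the matrix game with rows $(2,-2)$ and $(1,-1)$, with $\alpha\le1/2$, $v^0=(0,1)$ and $w^0=\frac12(1+\alpha,1-\alpha)$. The first component of $v^2$ is then $-\beta\alpha^2/2$.

We therefore also treat the *inner rule*
$$x^{k+1}=C_X\big(x^k-\alpha F(x^k)+\beta(\bar x^k-x^k)\big),\qquad \bar x^{k+1}=\bar x^k+\beta(x^k-\bar x^k).\tag{3}$$
Sanders et al. (2012) project in this way, as do Zheng et al. (2023) in a method with sequential updates. For smooth games under the inner rule one may take $\Omega=X$. The two rules agree while the projections are inactive.

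Throughout, we put
$$s=\alpha L,\qquad s_*=2\sqrt{\frac{\beta}{2-\beta}}.$$
The inequality $s<s_*$ is the same as $\alpha L^2(2-\alpha\eta)<4\eta$. The letter $K$ denotes positive constants that depend only on $\beta$ and $s$.

### 4.1. Matrix games

Our main result is the following.

**Proposition 1.** *Consider any bilinear game, in particular any matrix game. Assume one of the following:*

*(a) the outer rule is used, $\beta\le1/3$ and $s<s_*$;*

*(b) the outer rule is used and $s^2<\beta(2-3\beta)/(1-\beta)^2$;*

*(c) the inner rule is used and $s<s_*$.*

*Then for all $x^0,\bar x^0\in\operatorname{aff}X$ there is a solution $x^\infty\in X^*$ such that*
$$\|x^k-x^\infty\|+\|\bar x^k-x^\infty\|\le K\kappa\exp\Big(-\frac{k}{K\kappa^2}\Big)R_0\qquad\text{for all }k\ge0.\tag{4}$$

The bound in (b) exceeds $2\beta$ for every $\beta<1/2$. Hence $\alpha L^2\le2\eta$ always suffices for Dahl's algorithm.

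The limit $s_*$ cannot be raised, even for the games and starting points that Dahl considered.

**Proposition 2.** *Suppose that a bilinear game has a solution $x^*$ in the relative interior of $X$, and that $s\ge s_*$. Under either rule there are a neighborhood $U$ of $(x^*,x^*)$ and starts $x^0=\bar x^0\in X$, arbitrarily close to $x^*$, from which the process leaves $U$ or fails to converge. Thus no estimate of the form (4) holds. If $s=s_*$, the starts can be chosen so that the process stays in $U$ and fails to converge.*

For fixed $\eta$ and $L>0$, the two propositions identify the exact limit on the step size as
$$\alpha_*=\frac{1-\sqrt{1-4\eta^2/L^2}}{\eta}.\tag{5}$$
This holds for $\eta\le\sqrt5L/6$ under the outer rule, and for $\eta\le\sqrt3L/4$ under the inner rule.

### 4.2. Extensive-form games

In a finite two-player game with perfect recall, the realization plans of each player form a polytope, described in size linear in the game tree. The expected payoff is bilinear in these plans (Koller, Megiddo, & von Stengel, 1996). Proposition 1 therefore applies directly.

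**Corollary 1.** *In any finite two-player zero-sum game with perfect recall, let the players' parameters be their realization plans. Under any of the conditions (a)–(c), the algorithm converges exponentially to a minimax solution from every start.*

### 4.3. Nonlinear payoffs

For small $\beta$, curvature of the payoff or of the strategy sets does not lower the limit either. Dahl's experiments used anchor weights far below the bounds required here.

**Proposition 3.** *Consider a smooth game with $s<s_*$. Assume $\beta\le1/32$ for the outer rule, or $\beta\le1/6$ for the inner rule. Then for all $x^0,\bar x^0\in\Omega$, the states and anchors converge to a common solution, and*
$$\sum_{k\ge0}r(x^k)^2\le KR_0^2.$$
*If the game has an error bound (1), then (4) holds.*

Bilinear games are smooth, so Proposition 2 shows that $s_*$ is the exact limit for this class too.

### 4.4. Errors in the gradients

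Sampled gradients are noisy, and they may be biased. The next result allows both kinds of error.

**Corollary 2.** *In the setting of Proposition 1, replace $F(x^k)$ by $F(x^k)+n^k$, with arbitrary errors $n^k$. There are constants $K'$ and $\varrho\in(0,1)$, depending only on the game, $\alpha$ and $\eta$, such that*
$$R_k\le K'\Big(\varrho^kR_0+\sum_{j<k}\varrho^{k-1-j}\|n^j\|\Big).$$

In particular, $R_k\to0$ whenever $n^k\to0$.

## 5. Application to scissors-paper-rock

In this game $(My)_i=y_{i-1}-y_{i+1}$, with indices modulo 3, and $L=\sqrt3$. Take $\eta=1/2$. By (5), Dahl's algorithm converges exponentially from every start when $\alpha<2-2\sqrt{2/3}\approx0.367$. At that value it can oscillate forever.

The same game shows that local stability does not automatically give the conclusion of Proposition 1. Leave Dahl's parameter range by taking $\alpha=3/4$ and $\eta=4/5$, so that $\beta=3/5$. Here $s^2=27/16<12/7=s_*^2$. The characteristic roots computed in the proof of Proposition 2 lie inside the unit circle, so the solution is locally exponentially stable. Now start the outer rule at
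$$v^0=w^0=(\tfrac12,-\tfrac14,\tfrac34),\qquad \bar v^0=\bar w^0=(\tfrac1{12},\tfrac7{12},\tfrac13).$$
The point $v^0+\alpha Mw^0=(\frac54,-\frac7{16},\frac3{16})$ projects to $(1,0,0)$, which gives
$$v^1=w^1=(\tfrac34,\tfrac12,-\tfrac14),\qquad \bar v^1=\bar w^1=(\tfrac13,\tfrac1{12},\tfrac7{12}).$$
This is a cyclic shift of the initial state. The rule commutes with such shifts, so the process has period three.

## 6. Conclusion

The lagging anchor algorithm converges exponentially in all matrix games and all sequence-form games, from any start and with an explicit step size. The step-size limit is exact for Dahl's rule when $\beta\le1/3$, and for the inner rule throughout his range $\beta<1/2$.

Some questions remain open. For the outer rule with $1/3<\beta<1/2$, our necessary and sufficient bounds on $s$ differ, by a factor below $2/\sqrt3$. We do not know how far the restrictions on $\beta$ in Proposition 3 can be relaxed. Neural net parameterizations are generally not concave-convex, and our results do not cover them.

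## Appendix

We first fix notation, and then state each lemma ahead of the proof that uses it. Put
$$\gamma=1-\beta,\qquad t=\sqrt{\beta(2-\beta)},\qquad \ell=1/\beta,$$
so that $\gamma^2+t^2=1$ and $s_*=2\beta/t=2t/(2-\beta)$.

The symbol $z$ denotes the shift $(zy)^k=y^{k+1}$ when it acts on a sequence. Otherwise it is a complex variable, usually $e^{i\theta}$. A bar on a function of $z$ denotes complex conjugation. Define
$$u=z-\gamma,\qquad J=z-1+2\beta,\qquad D=(z-1)J=u^2-\beta^2,\qquad \omega=1-\tfrac12(z+z^{-1}),$$
$$\Pi=\begin{cases}D+u=z^2-(1-2\beta)z-\beta&\text{(outer rule)},\\ zu&\text{(inner rule)}.\end{cases}$$
On the unit circle, $\omega=1-\cos\theta$ and $\sin^2\theta=\omega(2-\omega)$. Moreover,
$$u/z=\beta+\gamma\omega+i\gamma\sin\theta,\qquad D/z=-2\gamma\omega+2i\beta\sin\theta,\qquad \operatorname{Re}(\bar uD)=2\gamma\omega(\beta-\omega).\tag{6}$$

Fix $x^*\in X^*$. Let $p^k\in X$ be the output of the projection in round $k$, and put $\xi^k=(\bar x^k-x^*)/\beta$ and $d^k=x^k-\bar x^k$. Both rules give
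$$(z-1)\xi=d,\qquad u\xi=x-x^*,\qquad \Pi\xi=p-x^*.$$
Under both rules, the argument of the projection minus $p^k$ equals $-(D\xi)^k-\alpha F(x^k)$. Hence
$$\langle(D\xi)^k+\alpha F(x^k),\,p^k-y\rangle\le0\qquad\text{for all }y\in X.\tag{7}$$

**Lemma 1.** *The process is bounded. Both $r(x^k)$ and $\|p^k-x^k\|$ are at most $\|d^k\|+\|d^{k+1}\|$. If $x^0,\bar x^0\in X$, all anchors lie in $X$.*

**Proof:** The identity $\Pi\xi=p-x^*$ reads
$$\bar x^{k+2}=(1-2\beta)\bar x^{k+1}+\beta\bar x^k+\beta p^k\quad\text{(outer)},\qquad \bar x^{k+2}=\gamma\bar x^{k+1}+\beta p^k\quad\text{(inner)}.$$
So the anchors stay in the convex hull of $X\cup\{\bar x^0,\bar x^1\}$, and $x=x^*+u\xi$ is bounded too.

For the outer rule, $r(x^k)=\|p^k-x^k\|=\|(Jd)^k\|$. For the inner rule, $p^k-x^k=(ud)^k$, and $r(x^k)\le\|(ud)^k\|+\beta\|d^k\|$ because $C_X$ is nonexpansive. □

A *multiplier* is an expression
$$\mu=1+a(1-z^2)+b(1-z^{-1})+c(1-z),$$
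where $a,b,c\ge0$ depend only on $\beta$, and $2a-b+c$ equals $2$ for the outer rule and $1$ for the inner rule. Put $Q=\mu\Pi$. The condition on $2a-b+c$ gives $Q'(1)=1$, and $Q(1)=\beta$. Thus $Q-u$ has a double zero at $z=1$, so
$$Q=u+2\omega H=u-(1-z^{-1})(z-1)H$$
for a real polynomial $H$ of degree at most three. On the unit circle, define the continuous functions
$$A=\frac{\operatorname{Re}(\bar QD)}{2\omega}=\gamma(\beta-\omega)+\operatorname{Re}(\bar HD),\qquad B=\frac{\operatorname{Im}(\bar Qu)}{2\omega}=\operatorname{Im}(\bar Hu).$$

**Lemma 2.** *Suppose that a multiplier satisfies one of the following on the whole unit circle:*

*(i) the game is bilinear and $A>s|B|$;*

*(ii) the game is smooth and, for some $\lambda\ge0$ and $\nu>0$ depending only on $\beta$,*
$$G_s:=A-\frac{\nu s^2}{2}|u|^2-\frac{|H-\lambda u/2|^2}{2\nu}>0.$$

*Then $x^k$ and $\bar x^k$ converge to a common $x^\infty\in X^*$. For all $x^*\in X^*$ and $k\ge0$,*
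$$\|x^\infty-x^*\|^2+\sum_{j\ge k}\|d^j\|^2\le K\big(\|x^k-x^*\|^2+\|\bar x^k-x^*\|^2\big).\tag{8}$$

**Proof:** Put $R^2=\|x^0-x^*\|^2+\|\bar x^0-x^*\|^2$ and
$$f^k=\alpha\big(F(x^k)-F(x^*)\big),\qquad g=(z-1)f,\qquad \delta_k=\alpha\langle F(x^*),p^k-x^*\rangle\ge0.$$
We write $\langle y,y'\rangle_k$ for the inner product of the $k$th terms of two sequences. The update map is $K$-Lipschitz and fixes $(x^*,x^*)$. Hence any fixed number of initial terms of $\xi$, $d$, $f$ and $g$ have norm at most $KR$.

*Step 1: summing the projection inequalities.* Take $y=x^*$ and $y=p^{k+j}$ in (7). This gives
$$\langle D\xi+f,\Pi\xi\rangle_k\le-\delta_k,\qquad \langle D\xi+f,(1-z^j)\Pi\xi\rangle_k\le\delta_{k+j}-\delta_k.$$
The first inequality shows that $\delta_0\le KR^2$. Add to it the second one for $j=2,-1,1$, with weights $a,b,c$, and sum over $k$:
$$\sum_{k=1}^N\langle D\xi+f,Q\xi\rangle_k\le b\delta_0+(a+c)\delta_{N+1}+a\delta_{N+2}.\tag{9}$$

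We expand the left side using $Q\xi=u\xi-(1-z^{-1})Hd$ and $D\xi=Jd$. Monotonicity gives $\langle f,u\xi\rangle_k\ge0$. Next put $e=J\xi=x+\bar x-2x^*$. Then $u\xi=(e+d)/2$ and $(z-1)e=Jd$, so
$$\langle D\xi,u\xi\rangle_k=\tfrac14\big(\|e^{k+1}\|^2-\|e^k\|^2\big)+\langle Jd,\tfrac12d-\tfrac14Jd\rangle_k.$$
Summation by parts gives
$$-\sum_{k=1}^N\langle f,(1-z^{-1})Hd\rangle_k=\sum_{k=1}^N\langle g,Hd\rangle_k+\langle f^1,(Hd)^0\rangle-\langle f^{N+1},(Hd)^N\rangle.$$
Therefore (9) implies
$$\tfrac14\|e^{N+1}\|^2+\sum_{k=1}^N\Phi_k\le KR^2+\Theta_N,\tag{10}$$
where
$$\Phi_k=\big\langle Jd,\big(\tfrac12-\tfrac14J-(1-z^{-1})H\big)d\big\rangle_k+\langle g,Hd\rangle_k,$$
$$\Theta_N=(a+c)\delta_{N+1}+a\delta_{N+2}+\langle f^{N+1},(Hd)^N\rangle.$$

*Step 2: a lower bound for the sum.* Note that $(ud)^k=x^{k+1}-x^k$. In case (i) we have $g=\alpha Sud$. Let $\Psi_k$ be $\Phi_k$ with this substituted, regarded as a quadratic form in $d$. In case (ii) let
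$$\Psi_k=\Phi_k-\tfrac\lambda2\langle g,ud\rangle_k-\tfrac\nu2\big(s^2\|(ud)^k\|^2-\|g^k\|^2\big),$$
regarded as a quadratic form in $(d,g)$. Along the process $\Psi_k\le\Phi_k$, since $F$ is monotone and $L$-Lipschitz.

For the moment, let $d$ and $g$ be arbitrary finitely supported sequences in $T$, indexed by $\mathbb Z$, with Fourier transforms $\hat d$ and $\hat g$. By Parseval's identity, $\sum_{k\in\mathbb Z}\Psi_k$ is the mean of a Hermitian form over the unit circle. The first term of $\Phi_k$ contributes $A\|\hat d\|^2$, because $\frac12\operatorname{Re}J-\frac14|J|^2=\gamma(\beta-\omega)$.

In case (i), the number $\alpha\,\hat d^{\,*}S\hat d$ is imaginary, with modulus at most $s\|\hat d\|^2$. The form is therefore at least $(A-s|B|)\|\hat d\|^2$. In case (ii) the form equals
$$\big(A-\tfrac{\nu s^2}2|u|^2\big)\|\hat d\|^2+\operatorname{Re}\langle\hat g,(H-\tfrac\lambda2u)\hat d\rangle+\tfrac\nu2\|\hat g\|^2,$$
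which is at least $G_s\|\hat d\|^2$. In either case there is an $\varepsilon>0$, depending only on $\beta$ and $s$, such that $\sum_{\mathbb Z}\Psi_k\ge\varepsilon\sum_{\mathbb Z}\|d^k\|^2$.

Apply this to the actual sequences, set to zero outside $0\le k\le N+3$. The term $\Psi_k$ involves only $d^{k-1},\dots,d^{k+3}$ and $g^k$. So the terms with $1\le k\le N$ are unchanged, and the other non-zero terms have $-3\le k\le0$ or $N<k\le N+4$. Using $\|g^k\|\le s(\|d^k\|+\|d^{k+1}\|)$, we obtain from (10)
$$\tfrac14\|e^{N+1}\|^2+\varepsilon\sum_{k=0}^N\|d^k\|^2\le KR^2+\Theta_N+K\sum_{j=N}^{N+4}\|d^j\|^2.\tag{11}$$

*Step 3: passing to the limit.* By Lemma 1, the right side of (11) is bounded in $N$. Hence $d^k\to0$, and so $r(x^k)\to0$ and $p^k-x^k\to0$. Every cluster point $x'$ of $x^k$ is thus a solution, and it satisfies
$$0\le\langle F(x^*),x'-x^*\rangle\le\langle F(x'),x'-x^*\rangle\le0.$$
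It follows that $\delta_k\to0$ and $\Theta_N\to0$. Since $e^N/2=x^N-x^*-d^N/2$, inequality (11) yields
$$\limsup_{N\to\infty}\|x^N-x^*\|^2+\varepsilon\sum_{k\ge0}\|d^k\|^2\le KR^2.$$

This holds for every solution $x^*$, and with any round taken as the initial one. Choose $x^*$ to be a cluster point, and let the initial round run along a subsequence converging to it. The right side tends to zero, so the whole sequence converges. The same inequality now gives (8). □

**Lemma 3.** *The conclusions of Lemma 2 and the error bound (1) together imply (4).*

**Proof:** Put $\sigma_k=\sum_{j\ge k}\|d^j\|^2$. By (1) and Lemma 1,
$$R_k\le2\operatorname{dist}(x^k,X^*)+\|d^k\|\le3\kappa\big(\|d^k\|+\|d^{k+1}\|\big),$$
so $R_k^2\le18\kappa^2(\sigma_k-\sigma_{k+2})$. By (8), $\sigma_k\le KR_k^2$, where we may take $K\ge1$. Hence
$$\sigma_{k+2}\le\Big(1-\frac1{18K\kappa^2}\Big)\sigma_k,\qquad\sigma_0\le KR_0^2.$$
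Apply (8) with the solution $x^*$ that attains $R_k$. It bounds the left side of (4) by $KR_k$, and hence by $K\kappa\sqrt{\sigma_k}$ with a larger $K$. The decay of $\sigma_k$ gives (4). □

It remains to find multipliers. On the unit circle, $\mu=\mu_r+i\mu_i\sin\theta$ with
$$\mu_r=1+(b+c)\omega+2a\sin^2\theta,\qquad\mu_i=b-c-2a\cos\theta.$$
Also,
$$\Pi/z=\beta-\gamma\omega+i(1+\beta)\sin\theta\quad\text{(outer)},\qquad \Pi/z=\beta-\omega+i\sin\theta\quad\text{(inner)}.$$
Write the product as $Q/z=q_r+iq_i\sin\theta$, where $q_r$ and $q_i$ are real polynomials in $\omega$. Then (6) gives
$$A=\beta(2-\omega)q_i-\gamma q_r,\qquad B=\frac{\sin\theta}{2\omega}\big(\gamma q_r-(\beta+\gamma\omega)q_i\big).\tag{12}$$

**Lemma 4.** *Suppose that $q_r=(\beta-\omega)Z$ and $q_i=\gamma Z+\omega\Delta$, for real polynomials $Z$ and $\Delta$ in $\omega$ with*
$$(2\gamma/s_*)\,Z>|\Delta\sin\theta|\qquad\text{for all }\theta.\tag{13}$$
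*Then $A>s|B|$ on the unit circle whenever $s<s_*$.*

**Proof:** By (12),
$$A=\gamma(\beta+\gamma\omega)Z+\beta\Delta\sin^2\theta,\qquad B=-\tfrac12\sin\theta\,\big(\gamma(2-\beta)Z+(\beta+\gamma\omega)\Delta\big).$$
Since $s_*(2-\beta)=2t$ and $s_*t=2\beta$, we can factor:
$$A\pm s_*B=\big(1-\gamma\cos\theta\mp t\sin\theta\big)\big(\gamma Z\mp\tfrac12s_*\Delta\sin\theta\big).$$
The second factor is positive by (13). The first is non-negative because $\gamma^2+t^2=1$. It cannot vanish for both signs, since $1-\gamma\cos\theta>0$. Thus $A\ge s_*|B|$ and $A>0$, which gives $A-s|B|\ge(1-s/s_*)A>0$. □

**Proof of Proposition 1:** By Lemmas 2 and 3, it suffices to verify condition (i).

*(a)* Here $\ell\ge3$. Take
$$a=\tfrac14(6\ell+3),\qquad b=\ell^2,\qquad c=\ell^2-3\ell+\tfrac12.$$
These are positive, and $2a-b+c=2$. We have
$$\mu_r=1+(2\ell^2+3\ell+\tfrac72)\omega-(3\ell+\tfrac32)\omega^2,\qquad\mu_i=-2+(3\ell+\tfrac32)\omega,$$
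$$q_r=(\beta-\gamma\omega)\mu_r-(1+\beta)\omega(2-\omega)\mu_i,\qquad q_i=(1+\beta)\mu_r+(\beta-\gamma\omega)\mu_i.$$
Multiplying out gives the form required in Lemma 4, with
$$Z=1+(2\ell^2+7\ell+\tfrac{17}2)\omega-(6\ell+3)\omega^2,\qquad\Delta=10+\tfrac{23}2\beta-(6+3\beta)\omega.$$
For $0\le\omega\le2$ we have $|\Delta|\le14$. The coefficient of $\omega$ in $Z$ is at least $95/2$, and it exceeds $2(6\ell+3)$. Hence
$$Z\ge1+\tfrac{95}4\sin^2\theta\ge\sqrt{95}\,|\sin\theta|.$$
Finally, $2\gamma/s_*=\gamma\sqrt{2\ell-1}\ge\frac23\sqrt5$, and $\frac23\sqrt{475}>14$. This proves (13).

*(b)* Take
$$a=\gamma/\beta,\qquad b=(1-2\beta)/\beta^2,\qquad c=(1-2\beta)^2/\beta^2.$$
Again $2a-b+c=2$. This multiplier factors as $\beta^2\mu=z^2\,\Pi(z^{-1})\big(\gamma-(1-2\beta)z^{-1}\big)$. Thus
$$Q/z=h\,(\beta-\gamma\omega+i\gamma\sin\theta),\qquad h=|\Pi|^2/\beta^2\ge1.$$
By (12),
$$A-s|B|=h\gamma\big(\gamma-(1-2\beta)\cos\theta-s\gamma|\sin\theta|\big).$$
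This is positive when $(1-2\beta)^2+s^2\gamma^2<\gamma^2$, which is the assumption in (b).

*(c)* Here $\ell>2$. Take
$$a=\ell/2,\qquad b=\ell^2-\ell-\tfrac12,\qquad c=\ell^2-2\ell+\tfrac12.$$
These are positive, and $2a-b+c=1$. We have
$$\mu_r=1+(2\ell^2-3\ell)\omega+\ell\sin^2\theta,\qquad\mu_i=-\ell(\beta-\omega),$$
$$q_r=(\beta-\omega)\mu_r-\mu_i\sin^2\theta,\qquad q_i=\mu_r+(\beta-\omega)\mu_i.$$
This is the form required in Lemma 4, with
$$Z=1+(2\ell^2-3\ell)\omega+2\ell\sin^2\theta,\qquad\Delta=3-2\omega.$$
Now $|\Delta|\le3$, $Z\ge1+4\sin^2\theta\ge4|\sin\theta|$ and $2\gamma/s_*\ge\sqrt3/2$. Since $2\sqrt3>3$, (13) holds. □

**Proof of Proposition 2:** At a relative interior solution, $F(x^*)=0$. So the projections are inactive in some neighborhood $U$ of $(x^*,x^*)$, and there both rules read $D\xi+\alpha Su\xi=0$.

Choose a complex vector $\varphi\ne0$ with $S\varphi=-iL\varphi$. Its real and imaginary parts are linearly independent, since $L>0$. Start at $x^0=\bar x^0=x^*+\epsilon\operatorname{Re}\varphi$, with $\epsilon>0$ small. While the process stays in $U$, we have $\xi^k=\operatorname{Re}(y_k\varphi)$, where
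$$(u^2-isu-\beta^2)y=0,\qquad y_0=y_1=\epsilon/\beta.$$

The characteristic roots are $z_j=\gamma+i\tau_j$, where $\tau_1,\tau_2$ solve $\tau^2-s\tau+\beta^2=0$. For $s=s_*$ these are $\tau_1=t$ and $\tau_2=\beta^2/t<t$. For $s>s_*$ both are positive, and the larger one satisfies $\tau_1>t$. So $|z_1|\ge1$, and neither root equals $1$. The sequence
$$y_{k+1}-z_2y_k=z_1^k(1-z_2)y_0$$
therefore does not converge. Hence a process that stays in $U$ does not converge. An estimate of the form (4) would force it both to stay in $U$ and to converge, for small $\epsilon$.

If $s=s_*$, the roots are distinct and have modulus at most one. Then $\sup_k|y_k|=O(\epsilon)$, and the process stays in $U$ for small $\epsilon$. □

**Lemma 5.** *Let $\zeta=\gamma+it$. Suppose that a multiplier satisfies $Q(\zeta)/\zeta=iPt$ for a real number $P\ge1/\gamma$. Put $Y=2\gamma-\beta P$, and suppose that*
$$(2-\beta)PY\ge\big(4a\beta+4b\beta|\Pi(0)|+Y\big)^2.\tag{14}$$
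*Then the inequality in condition (ii) of Lemma 2 holds whenever $s<s_*$.*

**Proof:** Choose $\lambda=(\gamma P-1)/\beta$ and $\nu=P(2-\beta)/(4\beta)$. Then
$$\chi:=2\nu(1-2\beta)-\gamma\lambda=\frac{Y}{2\beta},$$
and $\chi\ge0$ by (14). Consider the real Laurent polynomial
$$\rho=Q-(1+\lambda\omega)u-2\nu\omega D.$$
Its exponents lie between $-1$ and $4$, and it has a double zero at $z=1$. At $z=\zeta$ we have $\omega=\beta$, $u=it$ and $D=-2\beta$, so $\rho(\zeta)=-Pt^2+4\nu\beta^2=0$. It also vanishes at $\bar\zeta$. Since
$$z\,\omega(\omega-\beta)=\frac{(z-1)^2(z-\zeta)(z-\bar\zeta)}{4z},$$
we can write $\rho=z\,\omega(\omega-\beta)(\rho_0+\rho_1z)$. Comparing the coefficients of $z^4$ and $z^{-1}$, and using $\Pi(0)\le0$, gives
$$\rho_1=-4a,\qquad\rho_0=4b|\Pi(0)|+2\chi.$$
Thus (14) says that $8\nu\chi\ge(|\rho_0|+|\rho_1|)^2$.

On the unit circle, (6) gives
$$|D|^2-s_*^2|u|^2=4(\omega-\beta)\Big((1-2\beta)\omega+\frac{\beta^2}{2-\beta}\Big).$$
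Also, $2\omega(H-\lambda u/2)=\rho+2\nu\omega D$. Therefore
$$\begin{aligned}
8\nu\omega^2G_{s_*}&=4\nu\omega\operatorname{Re}(\bar QD)-4\nu^2\omega^2s_*^2|u|^2-|\rho+2\nu\omega D|^2\\
&=4\nu\omega(1+\lambda\omega)\operatorname{Re}(\bar uD)+4\nu^2\omega^2\big(|D|^2-s_*^2|u|^2\big)-|\rho|^2\\
&=8\nu\omega^2(\omega-\beta)\big(\chi\omega+\tfrac12\beta P-\gamma\big)-|\rho|^2\\
&=\omega^2(\omega-\beta)^2\big(8\nu\chi-|\rho_0+\rho_1z|^2\big)\ \ge\ 0.
\end{aligned}$$
By continuity, $G_{s_*}\ge0$ everywhere. Since $|u|\ge\beta$, we get $G_s\ge\frac12\nu\beta^2(s_*^2-s^2)>0$. □

**Proof of Proposition 3:** For the outer rule, take $a=\ell+5$, $b=17\ell/2$ and $c=13\ell/2-8$. These are positive, and $2a-b+c=2$. At $z=\zeta$,
$$\mu=10(2-\beta)(1+\beta)+10i\beta t,\qquad\Pi/z=\beta^2+i(1+\beta)t.$$
The product is $iPt$ with $P=20+30\beta$. For $\beta\le1/32$ we have
$$Y=2-22\beta-30\beta^2>\tfrac54,\qquad(2-\beta)P\ge40,\qquad 0<4a\beta+4b\beta^2+Y=6+32\beta-30\beta^2\le7.$$
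Since $50>49$, (14) holds.

For the inner rule, take $a=\ell/2$, $b=2\ell$ and $c=\ell+1$, so that $2a-b+c=1$. Then $\mu(\zeta)=6$ and $\Pi(\zeta)/\zeta=it$. Hence $P=6$ and $Y=2-8\beta$. As $\Pi(0)=0$, the left side of (14) minus the right side is
$$6(2-\beta)(2-8\beta)-(4-8\beta)^2=8-44\beta-16\beta^2,$$
which is at least $2/9$ for $\beta\le1/6$.

In both cases Lemmas 5 and 2 give convergence. Lemma 1 and (8) bound the sum of squared residuals, and Lemma 3 gives the last assertion. □

**Proof of Corollary 2:** Estimate (4) holds from every start in $\operatorname{aff}X$. So there is an $N$ such that $N$ exact rounds reduce the error by at least half, from any state. The update is Lipschitz in the state and in the gradient, and the perturbed process stays in $\operatorname{aff}X$. Comparing it with the exact process started at round $k$ gives
$$R_{k+N}\le\tfrac12R_k+K''\sum_{j=k}^{k+N-1}\|n^j\|,$$
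with $K''$ independent of $k$ and of the errors. For a block of fewer than $N$ rounds, the same comparison holds with a constant in place of $\frac12$. Iterating over blocks proves the claim with $\varrho=2^{-1/N}$. □
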